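\documentclass[preprint,12pt,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathcal{S}^{\mathrm{diag}}}
\newcommand{\Si}{\mathcal{S}^{\infty}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\begin{frontmatter}

\title{Sharp Worst-Case Rates for Deterministic Adam and Scale-Invariant Adam-Type Methods without a Trajectory Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rates for adaptive methods on smooth convex problems usually assume or enforce a bound on the trajectory. We determine dimension-free worst-case rates when only the initial maximum-norm distance to a minimizer is bounded. Consider full-batch Adam with $0<\beta_1\le\beta_2<1$, moments initialized from the first gradient, and no bias correction or stabilizer. With the best constant learning rate for the horizon $T$, its objective gap is
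\[
\Theta\big(T^{-1/(1+2\Lambda)}\big),\qquad \Lambda=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},
\]
under both maximum-norm and diagonal smoothness. The exponent is $1/3$ if $\beta_1=\beta_2$ and about $1/15.5$ for the default parameters. A suitable polynomially small stabilizer makes it $1/3$ for all $\beta_1\le\beta_2$. We then study coordinatewise, scale-invariant methods built from continuously normalized gradient histories, with arbitrary predetermined schedules and no projection or weight decay. Their optimal rate under diagonal smoothness is $\Theta(T^{-2/3})$, attained by a new variant of Adam with a Hessian-driven correction. Under maximum-norm smoothness it is $\Theta(T^{-1/3})$. The lower bounds use dimensions that grow with $T$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Adam~\cite{KB} divides an exponential average of the gradients by the square root of an exponential average of their squares. We ask how fast it solves
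\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x)
\end{equation}
with exact gradients, when $f$ is smooth and convex and has a minimizer $x^\star$. Writing $g_k=\nabla f(x_k)$ and taking all operations entrywise, the iteration is
\begin{equation}\label{eq:adam}
\left\{
\begin{aligned}
x_{k+1}&=x_k-\eta u_k,&u_k&=m_k/(\sqrt{V_k}+\varepsilon),\\
m_{k+1}&=\beta_1m_k+(1-\beta_1)g_{k+1},\quad&m_0&=g_0,\\
V_{k+1}&=\beta_2V_k+(1-\beta_2)g_{k+1}^2,&V_0&=g_0^2.
\end{aligned}\right.
\end{equation}
Here $\eta>0$, $\varepsilon\ge0$, and $0/0=0$. We always assume $0<\beta_1\le\beta_2<1$.

The recursion with $\varepsilon=0$ is the starting point of Yu, Chen and Xu~\cite{YCX}. They observe that neither regret bounds nor stationarity bounds directly give an objective-value rate for \eqref{eq:problem}. They modify the dynamics, add the Hessian-driven correction of the HNAG flow~\cite{CL}, and prove an $O(k^{-2})$ rate for the resulting method, Adam-HNAG. Besides two conditions on the step sizes, their proof requires a maximum-norm bound on the trajectory. They leave open both the rate of Adam itself and the removal of this bound.

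Trajectory bounds, or projections that enforce them, have been standard since AdaGrad~\cite{DHS}. They underlie the accelerated rates for diagonal preconditioning in \cite{ENV,Kov,XWWL,YCF}. Weight decay plays the same role in the $O(1/T)$ rate of Xie and Li~\cite{XL} for sign descent. Other rates for deterministic Adam are local~\cite{BW,DJR} or use additional structure of the objective~\cite{VSB}. On the negative side, Adam fails on certain online problems~\cite{RKK}, sign methods and Muon fail on certain nonsmooth convex problems~\cite{KRSJ,PKCGG}, and the iterates of diagonal AdaGrad can diverge under generalized smoothness~\cite{BL}. These results do not identify the worst-case rate for \eqref{eq:problem} in terms of the initial distance.

That rate is governed by a race between coordinates. Adam moves a coordinate at full speed however small its gradient is. While one coordinate approaches the minimizer, a negligible perturbation of $f$ can therefore drive the others away from it. If they leave $\lambda$ times as fast as the first one approaches, the objective gap can decay as slowly as the power $-1/\lambda$ of the distance traveled. Balancing this against the error caused by long steps gives the exponents below.

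We prove three results. The smoothness classes are defined after the list.
\begin{enumerate}[label=(\roman*)]
\item For $\varepsilon=0$ and the best constant learning rate, the worst-case gap of \eqref{eq:adam} after $T$ steps is $\Theta(T^{-1/(1+2\Lambda)})$ under both maximum-norm and diagonal smoothness (Theorems~\ref{thm:upper} and~\ref{thm:adamlower}). Here
\begin{equation}\label{eq:Lambda}
\Lambda^2=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}
=1+\frac{(\beta_2-\beta_1)^2}{(1-\beta_2)(\beta_2-\beta_1^2)}.
\end{equation}
The number $1+2\Lambda$ is about $15.5$ for $(\beta_1,\beta_2)=(0.9,0.999)$ and about $3.3$ for $(0.9,0.95)$. It equals $3$ exactly when $\beta_1=\beta_2$, a choice advocated on other grounds in~\cite{OG}. The dependence on $\Lambda$ comes from exponentially small gradient entries, and a suitable polynomially small $\varepsilon$ makes the exponent $1/3$.

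\item Under diagonal smoothness, a variant of Adam with a Hessian-driven correction and clipped momentum attains $O(T^{-2/3})$ (Theorem~\ref{thm:HC}). It uses the horizon and the initial distance. It needs no trajectory bound, no projection of the iterates, and no smoothness constant.

\item No coordinatewise scale-invariant method in the class of Definition~\ref{def:class} improves on $T^{-2/3}$ under diagonal smoothness, or on $T^{-1/3}$ under maximum-norm smoothness (Theorem~\ref{thm:universal}). The class contains unstabilized Adam, AdaGrad, and many variants, with arbitrary predetermined schedules. By (i) and (ii), both bounds are sharp up to constants.
\end{enumerate}
Without the restriction on the method, the familiar rates under these two assumptions are $T^{-2}$ and $T^{-1}$~\cite{GN,XWWL}. Thus both exponents are divided by three. Adam-HNAG lies outside our class, because it uses the smoothness constant and couples the coordinates through its step size.

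We now fix notation. The $i$th coordinate of $x$ is $x^{(i)}$, and $\|x\|_H^2=\langle Hx,x\rangle$. We write $\Delta_k=f(x_k)-f(x^\star)$ and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. A convex differentiable function belongs to
\begin{itemize}
\item $\Si_L$ (maximum-norm smoothness) if $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$;
\item $\Sd_L$ (diagonal smoothness) if there is a diagonal $H\succ0$ with $\tr H\le L$ and $D_f(y,x)\le\frac12\|y-x\|_H^2$ for all $x,y$.
\end{itemize}
In the second case we also have the standard bound
\begin{equation}\label{eq:coco}
D_f(y,x)\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|_{H^{-1}}^2 .
\end{equation}
The Euclidean class $\mathcal S_L$ used in \cite{YCX} satisfies $\Sd_L\subset\Si_L\subset\mathcal S_L\subset\Sd_{dL}$. The letters $c$ and $C$ denote positive constants that depend at most on $\beta_1,\beta_2$ and may change from line to line.

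Section~\ref{sec:adam} proves the upper bound for Adam, and Section~\ref{sec:HC} analyzes the corrected method. Section~\ref{sec:chain} constructs the basic hard function. Sections~\ref{sec:universal} and~\ref{sec:adamlower} contain the lower bounds, and Section~\ref{sec:conclusion} discusses their scope.

\section{Adam: Step Bounds and Convergence Analysis}\label{sec:adam}

In this section we bound how fast Adam can leave the minimizer and compare this speed with its rate of descent.

\subsection{Two auxiliary estimates}

The second part of the next lemma is a variant of the average-update bound of Xie and Li~\cite{XL}. We give a short proof.

\begin{lemma}[Step bounds]\label{lem:speed}
Let $m_k,V_k,u_k$ be generated as in \eqref{eq:adam} by any scalars with $|g_k|\le G$. Then $|u_k|\le\Lambda$. If $t\le k$ and $V_t+\varepsilon^2>0$, then
\begin{equation}\label{eq:average}
\sum_{l=t}^k|u_l|\le k+1-t+C+C\log\frac{G^2+\varepsilon^2}{V_t+\varepsilon^2}.
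\end{equation}
\end{lemma}

\begin{proof}
We have $m_0^2\le\Lambda^2V_0$. If $m_k^2\le\Lambda^2V_k$, the Cauchy--Schwarz inequality gives
\[
m_{k+1}^2\le\Big(\frac{\beta_1^2\Lambda^2}{\beta_2}+\frac{(1-\beta_1)^2}{1-\beta_2}\Big)V_{k+1}=\Lambda^2V_{k+1}.
\]
This proves the first claim. For the second, set $W_0=U_0=V_0$ and
\[
W_{l+1}=\beta_1W_l+(1-\beta_1)g_{l+1}^2,\qquad U_{l+1}=\beta_1U_l+(1-\beta_1)V_l .
\]
Jensen's inequality gives $m_l^2\le W_l$. Substituting $g_{l+1}^2=V_l+(V_{l+1}-V_l)/(1-\beta_2)$ shows by induction that
\[
W_l=V_l+\gamma(V_l-U_l),\qquad\gamma=\frac{\beta_2-\beta_1}{1-\beta_2}\ge0 .
\]
Put $\tilde V_l=V_l+\varepsilon^2$ and $\tilde U_l=U_l+\varepsilon^2$. Both are positive for $l>t$, and concavity of the logarithm yields
\[
u_l^2\le1+\gamma\Big(1-\frac{\tilde U_l}{\tilde V_l}\Big)\le1+\gamma\log\frac{\tilde V_l}{\tilde U_l}\le1+\frac{\gamma}{1-\beta_1}\log\frac{\tilde U_{l+1}}{\tilde U_l}.
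\]
Sum over $t<l\le k$. Then \eqref{eq:average} follows from $|u_l|\le(1+u_l^2)/2$, $|u_t|\le\Lambda$, $\tilde U_{t+1}\ge(1-\beta_1)\tilde V_t$, and $\tilde U_{k+1}\le G^2+\varepsilon^2$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
If $f\in\Si_L$, the iterates of \eqref{eq:adam} satisfy
\[
\Delta_{k+1}\le\Delta_k-\eta\|g_k\|_1+C\eta(L\eta+d\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $E_k=\|m_k-g_k\|_1+\|\sqrt{V_k}-|g_k|\|_1$, so that $E_0=0$. The triangle inequality in $\R^2$ gives $|\sqrt{V_{k+1}}-|g_{k+1}||\le\sqrt{\beta_2}\,|\sqrt{V_k}-|g_{k+1}||$ entrywise. Also, $m_{k+1}-g_{k+1}=\beta_1(m_k-g_{k+1})$ and $\|g_{k+1}-g_k\|_1\le L\Lambda\eta$. Hence $E_{k+1}\le\sqrt{\beta_2}(E_k+2L\Lambda\eta)$, and so $E_k\le CL\eta$. The entrywise identity
\[
|g_k|u_k-g_k=(|g_k|-\sqrt{V_k}-\varepsilon)u_k+(m_k-g_k)
\]
implies $\langle g_k,u_k\rangle\ge\|g_k\|_1-\Lambda(E_k+d\varepsilon)$. Insert this into the smoothness bound $\Delta_{k+1}\le\Delta_k-\eta\langle g_k,u_k\rangle+L\Lambda^2\eta^2/2$.
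\end{proof}

\subsection{Parameter choice and rate}

\begin{theorem}[Rate of Adam]\label{thm:upper}
Let $f\in\Si_L$, $\|x_0-x^\star\|_\infty\le R$, and $T\ge1$. Generate $x_k$ by \eqref{eq:adam}.
\begin{enumerate}[label=(\alph*)]
\item If $\varepsilon=0$ and $\eta=RT^{-(1+\Lambda)/(1+2\Lambda)}$, then $\Delta_T\le CLR^2\,T^{-1/(1+2\Lambda)}$.
\item If $\varepsilon=LR/(dT^2)$ and $\eta=RT^{-2/3}$, then $\Delta_T\le CLR^2\,(T^{-1/3}+T^{-1}\log d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\|x_k-x^\star\|_\infty\le R_k:=R_0+\lambda\eta k$ for $k\le T$, where $\lambda\ge1$. Convexity gives $\|g_k\|_1\ge\Delta_k/R_k$. Moreover,
\[
1-\eta/R_k\le(1+\eta/R_k)^{-1}\le(R_k/R_{k+1})^{1/\lambda}.
\]
Since $\Delta_0\le LR^2/2$, Lemma~\ref{lem:descent} yields
\[
\Delta_T\le\frac{LR^2}{2}\Big(\frac{R_0}{\eta T}\Big)^{1/\lambda}+CT\eta(L\eta+d\varepsilon).
\]
For (a), the bound $|u_k|\le\Lambda$ allows $\lambda=\Lambda$ and $R_0=R$. For (b), apply \eqref{eq:average} with $t=0$ and $G=L(R+\Lambda\eta T)$. It allows $\lambda=1$ and $R_0=R+C\eta\log(2dT)$. Substituting $\eta$ and $\varepsilon$ proves both claims.
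\end{proof}

\section{Adam-HC: Scheme and Convergence Analysis}\label{sec:HC}

We now add a Hessian-driven correction to Adam and obtain twice its best exponent under diagonal smoothness.

\subsection{Scheme}

Let $R_k=R+\eta k$, and let $\clip(m,P)$ be the entrywise projection of $m$ onto $[-P,P]$. Starting from $m_0=0$ and $P_0=R_0|g_0|$, the Hessian-corrected method \emph{Adam-HC} is
\begin{subequations}\label{eq:HC}
\begin{align}
x_{k+1}&=x_k-\eta u_k,\qquad u_k=\clip(m_k+R_{k+1}g_k,\,P_k)/P_k,\\
P_{k+1}^2&=P_k^2+R_{k+1}^2(g_{k+1}-g_k)^2,\\
m_{k+1}&=\clip(m_k+R_{k+1}g_{k+1},\,P_{k+1}).
\end{align}
\end{subequations}
We identify the vector $P_k\ge0$ with a diagonal matrix. When clipping is inactive, the numerator of $u_k$ changes at step $k$ by $R_{k+1}g_k+R_k(g_k-g_{k-1})$. The gradient difference is the discrete Hessian-driven term, which also appears in Adan~\cite{Adan}. The momentum is stored before normalization, as in Adam. In the language of \cite{YCX}, the transport term is retained.

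The analysis combines several ideas from online learning: optimistic steps~\cite{RS}, their use for acceleration~\cite{Cut}, dual stabilization~\cite{FHPF}, and the view of Adam as an online learner of its own updates~\cite{AZKD}.

\subsection{A discrete Lyapunov inequality}

Assume $\|x_0-x^\star\|_\infty\le R$. Since $|u_k|\le1$, the vectors $z_k=(x_k-x^\star)/R_k$ and $y_k=m_k/P_k$ lie in $[-1,1]^d$. Define
\[
\mathcal E_k=R_{k+1}\Delta_k+\frac\eta2\|z_k-y_k\|_{P_k}^2 .
\]

\begin{lemma}\label{lem:lyap}
Let $f\in\Sd_L$ with matrix $H$. For $k\ge1$,
\[
\mathcal E_k-\mathcal E_{k-1}\le6\eta\tr(P_k-P_{k-1})+\frac{4\eta^2}{R_k}\tr P_{k-1}-\frac{R_k}2\|g_k-g_{k-1}\|_{H^{-1}}^2 .
\]
\end{lemma}

\begin{proof}
Write $R_{k+1}\Delta_k-R_k\Delta_{k-1}=R_k(\Delta_k-\Delta_{k-1})+\eta\Delta_k$. By \eqref{eq:coco} and convexity,
\begin{equation}\label{eq:fpart}
R_{k+1}\Delta_k-R_k\Delta_{k-1}\le\eta R_k\langle g_k,z_k-u_{k-1}\rangle-\frac{R_k}2\|g_k-g_{k-1}\|_{H^{-1}}^2 .
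\end{equation}
Fix a coordinate and suppress its index. Put $u=u_{k-1}$, $P=P_{k-1}$, $\delta=P_k-P\ge0$, and $e=R_k(g_k-g_{k-1})$. The optimality conditions of the two projections are
\[
\begin{aligned}
(Py_{k-1}+R_kg_k-P_ky_k)(z_k-y_k)&\le0,\\
(Py_{k-1}+R_kg_{k-1}-Pu)(y_k-u)&\le0 .
\end{aligned}
\]
They also hold if $P_k=0$ or $P=0$, respectively, because the gradients involved then vanish. Adding them and expanding the products gives
\[
\begin{aligned}
R_kg_k(z_k-u)\le{}&\frac P2\big[(z_k-y_{k-1})^2-(z_k-y_k)^2-(y_k-u)^2\big]\\
&+\delta y_k(z_k-y_k)+e(y_k-u).
\end{aligned}
\]
Since $e^2\le2P_k\delta$, Young's inequality gives
\[
e(y_k-u)\le\delta+\frac{P_k}2(y_k-u)^2\le3\delta+\frac P2(y_k-u)^2 .
\]
We also have $y_k(z_k-y_k)\le1$ and $\frac\delta2(z_k-y_k)^2\le2\delta$. Finally, $z_k-z_{k-1}=-\eta(u+z_{k-1})/R_k$, so that $(z_k-y_{k-1})^2\le(z_{k-1}-y_{k-1})^2+8\eta/R_k$. Therefore
\[
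R_kg_k(z_k-u)\le\frac P2(z_{k-1}-y_{k-1})^2-\frac{P_k}2(z_k-y_k)^2+6\delta+\frac{4\eta P}{R_k}.
\]
Sum over the coordinates and substitute into \eqref{eq:fpart}.
\end{proof}

\begin{theorem}[Rate of Adam-HC]\label{thm:HC}
Let $f\in\Sd_L$, $\|x_0-x^\star\|_\infty\le R$, and $T\ge1$. With $\eta=RT^{-1/3}$, the method \eqref{eq:HC} satisfies
\[
f(x_T)-f(x^\star)\le100\,LR^2\,T^{-2/3}.
\]
\end{theorem}

\begin{proof}
Set $g_{-1}=0$ and $q_i=\sum_{k=0}^TR_k(g_k^{(i)}-g_{k-1}^{(i)})^2$. Then $P_k^{(i)}\le\sqrt{R_kq_i}$ for $k\le T$, and $\sum_{k=1}^T\eta/\sqrt{R_k}\le2\sqrt{R_T}$. Also, $\mathcal E_0\le R_1\Delta_0+\frac\eta2\tr P_0$ and $\frac12\|g_0\|_{H^{-1}}^2\le\Delta_0$. Summing Lemma~\ref{lem:lyap} gives
\[
R_{T+1}\Delta_T\le2R_1\Delta_0+\sum_i\Big(14\eta\sqrt{R_Tq_i}-\frac{q_i}{2H_{ii}}\Big)\le2R_1\Delta_0+98\eta^2R_T\tr H .
\]
Since $R_1\le2R$ and $\Delta_0\le LR^2/2$, we obtain $\Delta_T\le2LR^3/(\eta T)+98L\eta^2$.
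\end{proof}

\section{A Chain of Decreasing Slopes}\label{sec:chain}

Our hard functions are smoothed maxima of affine pieces that become active one at a time. This form goes back to Nemirovski; see~\cite{GN}, and see~\cite{Nes} for the smoothing. Here the slopes decrease along the chain, to match coordinates that are moving away from the minimizer.

\subsection{Construction}

Fix $\lambda\ge1$ and integers $N,M\ge1$. Put $n=N+M$ and define levels and slopes by
\[
v_j=e^{-j^{1/3}}\ \ (0\le j\le N),\qquad v_j=v_Ne^{-(j-N)/M}\ \ (N\le j\le n),\qquad a_j=v_j^{1+\lambda}.
\]
The numbers $\delta_j=\log(v_j/v_{j+1})$ satisfy $\delta_j\le1$ and $\sum_{j<n}\delta_j^2\le3$. For $\theta>0$ let
\[
\omega=\theta v_N/n,\qquad\mu_j=\omega+\theta v_j^2\,\mathbf 1_{\{j<N\}} .
\]
We have $v_j-v_{j+1}\ge v_{j+1}\delta_j$, and $\delta_j\ge\frac13(j+1)^{-2/3}$ for $j<N$. Hence there is an absolute constant $C_0\ge3$ such that
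\begin{equation}\label{eq:mu}
\mu_j\le C_0\theta(v_j-v_{j+1})\ \ (j<n),\qquad\sum_{j<n}\frac{\mu_j}{v_j}\le C_0\theta,\qquad\sum_{j<N}v_j\le C_0 .
\end{equation}
We choose
\[
\kappa=\tfrac12e^{-3(1+\lambda)^2/8},\qquad\theta=\frac{\kappa}{8\lambda C_0},\qquad\phi=\frac{\kappa v_n}4 .
\]
In particular, $\mu_j\le\frac\kappa8(v_j-v_{j+1})$.

On the probability simplex $\Sigma$ with indices $0,\dots,n$ we use one of two regularizers:
\[
\rho_{\rm q}(p)=\frac12\sum_{j=0}^np_j(p_j-1),\qquad
\rho_{\rm e}(p)=\sum_{i\in\mathbb Z}(q_i\log q_i-K_i\log K_i).
\]
Here $K_i=2^{-|i|}/3$ and $q=K*p$. Both are smooth near $\Sigma$, vanish at its vertices, and satisfy $|\partial_{j+1}\rho_\bullet-\partial_j\rho_\bullet|\le1$ on $\Sigma$. For $\rho_{\rm e}$, the last property follows from $\partial_j\rho_{\rm e}=1+\sum_iK_i\log q_{i+j}$ and $\frac12\le q_{i+1}/q_i\le2$. Every vector $h$ satisfies $h_i=5(K*h)_i-2(K*h)_{i-1}-2(K*h)_{i+1}$. Thus, by Cauchy--Schwarz,
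\begin{equation}\label{eq:entropy}
\langle\nabla^2\rho_{\rm e}(p)h,h\rangle=\sum_i\frac{(K*h)_i^2}{q_i}\ge\|K*h\|_1^2\ge\frac{\|h\|_1^2}{81}.
\end{equation}
The convolution avoids the logarithmic loss that the usual entropy would cause.

For $\bullet\in\{{\rm q},{\rm e}\}$ and $y\in\R^{n+1}$ define
\[
\rho(p)=\omega\rho_\bullet(p)+\frac\theta2\sum_{j<N}v_j^2p_j^2,\qquad S(y)=\max_{p\in\Sigma}\{\langle p,y\rangle-\rho(p)\}.
\]
The function $S$ is convex and nondecreasing, and its gradient is the unique maximizer $p$. We call the index $j$ \emph{active} if $p_j>0$. A point $p\in\Sigma$ is the maximizer exactly when every index in its support maximizes $y_j-\partial_j\rho(p)$. Consequently,
\begin{equation}\label{eq:inactive}
i<j\ \text{ and }\ y_i-y_j>\mu_i+\dots+\mu_{j-1}\quad\Longrightarrow\quad p_j=0 .
\end{equation}
Testing the vertices gives $S(y)\ge y_j-\mu_j$ for $j<n$ and $S(y)\ge y_n$.

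Given offsets $b_0,\dots,b_{n-1}\in[0,\omega]$, the chain function on $\R^n$ is
\[
F_b(x)=S\big(a_0x^{(0)}-b_0,\ \dots,\ a_{n-1}x^{(n-1)}-b_{n-1},\ \phi\big).
\]

\begin{lemma}\label{lem:smooth}
The origin minimizes $F_b$, with value $\phi$. With $\rho_{\rm q}$, we have $F_b\in\Sd_{L'}$ for $L'=(C_0+Mnv_N^3)/\theta$. With $\rho_{\rm e}$, we have $F_b\in\Si_{L'}$ for $L'=(C_0+81nv_N^3)/\theta$.
\end{lemma}

\begin{proof}
We have $F_b\ge\phi$. At the origin the last vertex is the maximizer, because $n\omega<\phi$. Hence $F_b(0)=\phi$.

With $\rho_{\rm q}$, the Hessian of $\rho$ is $\operatorname{diag}(\mu_j)$, and so
\begin{equation}\label{eq:DS}
D_S(y',y)\le\frac12\sum_j(y'_j-y_j)^2/\mu_j .
\end{equation}
Thus $H=\operatorname{diag}(a_j^2/\mu_j)$ is admissible for $F_b$. Since $a_j\le v_j^2$, its trace is at most $L'$.

With $\rho_{\rm e}$, \eqref{eq:entropy} and Cauchy--Schwarz give $(\sum_{j<n}a_j|h_j|)^2\le L'\langle\nabla^2\rho\,h,h\rangle$. Let $p,p'$ be the maximizers at $x,x'$, and let $G=\nabla F_b(x)-\nabla F_b(x')$. The optimality conditions yield
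\[
\|G\|_1^2/L'\le\langle\nabla\rho(p)-\nabla\rho(p'),p-p'\rangle\le\langle G,x-x'\rangle\le\|G\|_1\|x-x'\|_\infty.\qedhere
\]
\end{proof}

\subsection{Passing from one piece to the next}

Define thresholds by $A_0=1$ and
\[
B_j=\frac{(1+\lambda)a_jA_j-3\lambda\mu_j}{a_j+\lambda a_{j+1}},\qquad A_{j+1}=B_j-\theta\,\mathbf 1_{\{j<N\}} .
\]
For $0\le J\le n-2$, we say that $x$ is \emph{in position $J$} if all coordinates with index greater than $J$ have a common value $s$, and
\begin{equation}\label{eq:position}
\lambda x^{(J)}+s\ge(1+\lambda)A_J .
\end{equation}

\begin{lemma}\label{lem:chain}
We have $A_j\ge\kappa v_j^{-\lambda}$ for all $j$. Let $x$ be in position $J$, let $y_j=a_jx^{(j)}-b_j$ for $j<n$, and let $y_n\le2\phi$. Then:
\begin{enumerate}[label=(\alph*)]
\item $S(y)\ge3\phi$;
\item no index greater than $J+1$ is active in a neighborhood of $y$;
\item if $s\le B_J$, then $J+1$ is also inactive in a neighborhood of $y$.
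\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $r_j=v_j^\lambda A_j$ satisfy $r_0=1$ and
\[
r_{j+1}\ge\pi_jr_j-\frac{3\lambda\mu_j}{v_j}-\theta v_j\mathbf 1_{\{j<N\}},\qquad\frac1{\pi_j}=\frac{e^{\lambda\delta_j}+\lambda e^{-\delta_j}}{1+\lambda}.
\]
The last expression is the moment generating function, at $\delta_j$, of a centered random variable with values $\lambda$ and $-1$. By Jensen's inequality and Hoeffding's lemma, $1\le1/\pi_j\le e^{(1+\lambda)^2\delta_j^2/8}$. With \eqref{eq:mu} this gives $r_j\ge2\kappa-4\lambda C_0\theta\ge\kappa$.

Put $i=J+1$. Since $B_J\ge A_i\ge\kappa v_i^{-\lambda}$,
\begin{equation}\label{eq:gaps}
a_iB_J\ge\kappa v_i,\qquad(a_i-a_j)B_J\ge\kappa(v_i-v_j)\quad(j\ge i).
\end{equation}
Note also that $y_n\le\kappa v_n$.

Suppose that $s>B_J$. For $i<j\le n$, \eqref{eq:gaps} gives
\[
y_i-y_j\ge\kappa(v_i-v_j)-\omega>\mu_i+\dots+\mu_{j-1}.
\]
Moreover, $S(y)\ge y_i-\mu_i\ge\kappa v_i-2\mu_i\ge3\phi$.

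Suppose instead that $s\le B_J$. By \eqref{eq:position} and the definition of $B_J$, we have $a_Jx^{(J)}\ge a_iB_J+3\mu_J$. For $i\le j\le n$ it follows that
\[
y_J-y_j\ge2\mu_J+\kappa(v_i-v_j)>\mu_J+\dots+\mu_{j-1}.
\]
Moreover, $S(y)\ge y_J-\mu_J\ge\kappa v_i\ge3\phi$.

The strict inequalities persist near $y$, so \eqref{eq:inactive} proves (b) and (c).
\end{proof}

\section{Lower Bounds for Adam-Type Methods}\label{sec:universal}

This section shows that no schedule, momentum rule, or correction within a broad class improves the exponents $2/3$ and $1/3$.

\subsection{The class of methods}

\begin{definition}\label{def:class}
An \emph{Adam-type method} updates every coordinate by the same rule
\[
x_{k+1}^{(i)}=x_k^{(i)}-\sum_{l=0}^k\Psi_{k,l}\big(g_0^{(i)},\dots,g_l^{(i)}\big),
\]
where the functions $\Psi_{k,l}:\R^{l+1}\to\R$ satisfy the following conditions.
\begin{enumerate}[label=(A\arabic*)]
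\item $\Psi_{k,l}(tw)=\operatorname{sign}(t)\Psi_{k,l}(w)$ for all $t\in\R$ and all $w$.
\item $\Psi_{k,l}$ is continuous at every nonzero $w$ with nonnegative entries.
\item If $l<k$, then $\Psi_{k,l}(w)\ge0$ for every $w$ with nonnegative entries.
\end{enumerate}
The functions may depend on $L$, $R$, and the horizon $T$.
\end{definition}

In most examples only $\Psi_{k,k}$ is nonzero, and (A3) is void. This covers Adam with $\varepsilon=0$, initialized at zero or as in \eqref{eq:adam}, with or without bias correction, and with arbitrary sequences $\eta_k$, $\beta_{1,k}$, and $\beta_{2,k}\in(0,1)$. It also covers the unstabilized, zero-initialized forms of AdaGrad, AMSGrad, and NAdam. Adam-HC belongs to the class because $m_k$ and $P_k$ are continuous in the gradient history, and $P_k>0$ unless that history is zero. The terms with $l<k$ admit methods that average gradients after normalizing them, such as LaProp~\cite{ZWU}. Projection of the iterates and weight decay are not covered.

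In all lower bounds it suffices to construct a function $\tilde f$ with a fixed smoothness constant $\tilde L$ and a fixed initial distance $\tilde R$. Indeed, let
\begin{equation}\label{eq:scale}
f(x)=\frac{LR^2}{\tilde L\tilde R^2}\,\tilde f(\tilde Rx/R).
\end{equation}
A run on $f$ corresponds to a run on $\tilde f$ with all steps multiplied by $\tilde R/R$. A stabilizer, if present, is multiplied by $\tilde L\tilde R/(LR)$.

\subsection{The lower bound}

\begin{theorem}[Optimal exponents]\label{thm:universal}
Let $(\mathcal C,\alpha)$ be $(\Sd_L,2/3)$ or $(\Si_L,1/3)$. For every Adam-type method and every $T\ge1$, there are $f\in\mathcal C$ in dimension $O(T)$, a minimizer $x^\star$, and $x_0$ with $\|x_0-x^\star\|_1\le R$, such that
\[
\min_{0\le k\le T}f(x_k)-f(x^\star)\ge c\,LR^2\,T^{-\alpha}.
\]
The constant $c>0$ is absolute.
\end{theorem}

\begin{proof}
Take $\lambda=1$ and $M=T+1$, and let $N$ be the least positive integer with $v_N\le T^{-\alpha}$. Then $n=O(T)$ and $\phi\ge cT^{-\alpha}$. Use $\rho_{\rm q}$ if $\alpha=2/3$ and $\rho_{\rm e}$ if $\alpha=1/3$. In both cases the constant $L'$ of Lemma~\ref{lem:smooth} is bounded by an absolute constant.

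For $\tau>0$, we shear the chain function:
\[
f(x)=F_b(Q_\tau x),\qquad(Q_\tau x)^{(j)}=x^{(j)}-\tau^{n-j}\sum_{i>j}x^{(i)} .
\]
The origin remains a minimizer. Since $Q_\tau\to I$ as $\tau\to0$, the smoothness constant is at most $2L'$ for small $\tau$. With $w_j=a_jp_j\ge0$, the gradient is
\begin{equation}\label{eq:shear}
\partial_if=w_i-\sum_{j<i}\tau^{n-j}w_j .
\end{equation}
Start from $x_0=(3,0,\dots,0)$, and let $p_j(l)$ and $w_j(l)$ denote the values at $x_l$.

\emph{The induction.} Put $\xi=\omega/(T+1)$. For $k=0,\dots,T$ we construct an index $J=J(k)\le k$ and activation times $0=t_0<\dots<t_J\le k$. Call $b$ admissible at stage $k$ if
\[
b_j=t_j\xi\quad(j\le J),\qquad(k+1)\xi\le b_j\le\omega\quad(j>J).
\]
These sets of offsets are nonempty and decrease with $k$. We maintain the following for every admissible $b$ and all $l\le k$.
\begin{enumerate}[label=(H\arabic*)]
\item As $\tau\to0$, $x_l$ and $w_j(l)$ have limits $\bar x_l$ and $\bar w_j(l)$ that do not depend on $b$. The point $\bar x_l$ is in position $J(l)$.
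\item For small $\tau$, $p_j(l)=0$ for all $j>J(l)$. Moreover, $\bar w_j(t_j)>0$ for $j\le J$.
\end{enumerate}
At $k=0$ both statements hold with $J=0$, by Lemma~\ref{lem:chain}(b) and (c). Assume that they hold at a stage $k<T$.

\emph{The next iterate.} Write $\bar w_j[l]=(\bar w_j(0),\dots,\bar w_j(l))$. For $j\le J(l)$ this vector is nonnegative and nonzero. Consider the gradient history of coordinate $i$ up to time $l\le k$. By \eqref{eq:shear} and (H2), it tends to $\bar w_i[l]$ if $i\le J(l)$. If $i>J(l)$, it tends to $-\bar w_{J(l)}[l]$ after division by $\tau^{n-J(l)}$. By (A1) and (A2), the term $\Psi_{k,l}$ for coordinate $i$ tends to
\[
\Psi_{k,l}(\bar w_i[l])\quad\text{if }i\le J(l),\qquad-\Psi_{k,l}(\bar w_{J(l)}[l])\quad\text{if }i>J(l).
\]
Hence $\bar x_{k+1}$ exists, and its coordinates beyond $J$ have a common value $s_{k+1}$. In the sum of the step of coordinate $J$ and the step of any later coordinate, the terms with $l\ge t_J$ cancel. By (A3),
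\[
\bar x_{k+1}^{(J)}+s_{k+1}=\bar x_k^{(J)}+s_k+2\sum_{l<t_J}\Psi_{k,l}(\bar w_{J(l)}[l])\ge2A_J .
\]
Thus $\bar x_{k+1}$ is in position $J$.

\emph{The next offset.} Let $y$ be the vector of pieces at $\bar x_{k+1}$. By Lemma~\ref{lem:chain}(b), only indices up to $J+1$ can be active near $y$. Let $p'$ maximize $\langle p,y\rangle-\rho(p)$ over the face of $\Sigma$ with indices $0,\dots,J$, and put
\[
\sigma=a_{J+1}s_{k+1}-\partial_{J+1}\rho(p')-\max_{j\le J}\big(y_j-\partial_j\rho(p')\big).
\]
This number does not depend on the undecided offsets. By the optimality conditions, $J+1$ is active exactly when $\sigma>b_{J+1}$. Since $p'$ depends continuously on $y$, it is inactive in a neighborhood of $y$ when $\sigma<b_{J+1}$.

If $\sigma<(k+\frac32)\xi$, set $J(k+1)=J$. All offsets admissible at stage $k+1$ then have $b_{J+1}>\sigma$. Otherwise, set $J(k+1)=J+1$ and $t_{J+1}=k+1$. In that case
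\begin{equation}\label{eq:margin}
\sigma-b_{J+1}\ge\xi/2,
\end{equation}
so $J+1$ is active. Lemma~\ref{lem:chain}(c) gives $s_{k+1}>B_J\ge A_{J+1}$. Since $J+1\le T\le n-2$, the point $\bar x_{k+1}$ is in position $J+1$. In both cases (H1) and (H2) hold at stage $k+1$.

Finally, fix $b$ admissible at stage $T$. By Lemma~\ref{lem:chain}(a), $F_b(\bar x_k)\ge3\phi$ for all $k\le T$. For small $\tau$ we therefore have $f(x_k)-f(0)\ge\phi$ for all $k\le T$. Rescaling by \eqref{eq:scale} completes the proof.
\end{proof}

\begin{remark}
These functions belong to $\mathcal S_L$ and satisfy $\|x_0-x^\star\|_2\le R$. On the same instances, gradient descent therefore attains $O(LR^2/T)$ and Nesterov's method attains $O(LR^2/T^2)$.
\end{remark}

\begin{remark}
Suppose that an Adam-type method has a guarantee $\Delta_T=O(L\bar R^2/T^2)$ on $\Sd_L$, conditional on a trajectory bound $\bar R$. By Theorem~\ref{thm:universal}, this condition fails on some instance with initial distance $R$ unless $\bar R=\Omega(RT^{2/3})$.
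\end{remark}

\section{The Lower Bound for Adam}\label{sec:adamlower}

We now show that the exponents of Theorem~\ref{thm:upper} are exact, even on the smaller class $\Sd_L$ and in polylogarithmic dimension. The hard function is a sum of two functions of separate variables. The first stays large until Adam has traveled far, and the second grows as it travels.

\subsection{Slow decay}

\begin{lemma}\label{lem:drift}
Let either (a) $\lambda=\Lambda$ and $\varepsilon=0$, or (b) $\lambda=1$ and $0\le\varepsilon\le T^{-7/4}$. Put $\alpha=1/(1+2\lambda)$. Assume that $T$ is sufficiently large and $\eta\le T^{-\alpha/2}$. Then there is $f_1\in\Sd_C$ in dimension $O(\log^3T)$, with an initial point at $\ell_1$-distance $3$ from a minimizer, on which \eqref{eq:adam} satisfies
\[
\Delta_k\ge cT^{-\alpha}\qquad\text{for all }k\le T\text{ with }\eta k\le cT^{\lambda\alpha}.
\]
In case (b), $f_1$ does not depend on $\varepsilon$.
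\end{lemma}

\begin{proof}
Use the chain with $\rho_{\rm q}$, $M=1$, and the least $N\ge1$ such that $v_N\le T^{-\alpha}$. Then $n=O(\log^3T)$, $\phi\ge cT^{-\alpha}$, and $L'\le C$. We take
\[
f_1=S\big(a_0x^{(0)}-b_0+h,\ \dots,\ a_{n-1}x^{(n-1)}-b_{n-1}+h,\ \phi\big),
\]
where $h$ is convex, vanishes at the origin, and may depend on one extra variable. Then $f_1$ is convex, and the origin minimizes it with value $\phi$.

Let $L_1$ and $L_2$ be Euclidean Lipschitz constants of $h$ and $\nabla h$. The divergence of $f_1$ is the divergence of $S$ plus $(1-p_n)D_h$. By \eqref{eq:DS}, for an increment $\delta$ it is at most
\[
\sum_j\frac{a_j^2(\delta^{(j)})^2}{\mu_j}+\Big(\frac{nL_1^2}\omega+L_2\Big)\|\delta\|_2^2 .
\]
Thus $f_1\in\Sd_C$ whenever $(n+1)(nL_1^2/\omega+L_2)\le1$. This will hold in both cases.

Start from $x_0=(3,0,\dots,0)$ and consider the times $k\le T$ with $\Lambda\eta k\le\kappa T^{\lambda\alpha}$. Coordinates that start at zero then remain at most $\kappa v_N^{-\lambda}\le B_{N-1}$. By Lemma~\ref{lem:chain}(c), the inductions below never activate the index $N$, so that $J\le n-2$ throughout. The same lemma shows that, at the time $t_J$ when an index $J\ge1$ first becomes active, $x^{(J)}=s>B_{J-1}=A_J+\theta$. Hence \eqref{eq:position} holds at time $t_J$ with a slack of at least $\theta$. This is also true for $J=0$. To keep the iterates in position $J$, it suffices to prove that
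\begin{equation}\label{eq:loss}
\lambda x^{(J)}+s\ \text{ decreases by at most $\theta$ between times $t_J$ and $k+1$},
\end{equation}
where $J$ is the last index activated by time $k$.

\emph{Case (a).} Add a variable $z$ with initial value $0$, and let
\[
h(x,z)=-\tau z+\tau^2\psi\Big(z-\tau\sum_ix^{(i)}\Big).
\]
Here $\psi(0)=0$, and $\psi'$ is the piecewise linear function with $\psi'(\eta l)=(\beta_2/\beta_1)^l$ for $l=0,\dots,T$, constant outside $[0,\eta T]$. The function $h$ is convex, and $L_1,L_2\to0$ as $\tau\to0$. When $p_n=0$,
\[
\partial_zf_1=-\tau(1-\tau\psi'),\qquad\partial_if_1=w_i-\tau^3\psi'.
\]

We repeat the induction (H1)--(H2) with the same rule for the offsets. Only the computation of $\bar x_{k+1}$ changes. Recall that Adam's step is scale-invariant and is continuous at nonzero histories. The history of $z$, divided by $\tau$, tends to the constant $-1$, so $\bar z_l=\eta l$. The history of a coordinate beyond $J$, divided by $\tau^3$, therefore tends to $-(\beta_2/\beta_1)^l$. For the input $r^l$ with $r=\beta_2/\beta_1$,
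\[
\frac{m_l}{r^l}\to\frac{1-\beta_1}{1-\beta_1^2/\beta_2},\qquad\frac{V_l}{r^{2l}}\to\frac{1-\beta_2}{1-\beta_1^2/\beta_2},
\]
and both limits are approached geometrically. Thus $\sum_l|u_l-\Lambda|\le C$, and
\begin{equation}\label{eq:out}
s_{k+1}\ge s_{t_J}+\Lambda\eta(k+1-t_J)-C\eta .
\end{equation}

The history of a coordinate $i\le J$ tends to the nonzero vector $\bar w_i[k]$, whose entries lie in $[0,1]$. We claim that the limiting weight at activation satisfies $p_J\ge\xi/4$. This is clear if $p_J=1$. Otherwise, use the explicit maximizer $p_j=(y_j-\nu)_+/\mu_j$, where $\nu$ normalizes the sum. The maximizer $p'$ on the indices below $J$ has the same form with some $\nu'\le\nu$. Choose an active $i<J$. Then $\nu-\nu'=\mu_i(p'_i-p_i)\le\mu_ip_J$, and \eqref{eq:margin} gives
\[
\xi/2\le y_J-\nu'\le(\mu_J+\mu_i)p_J\le2p_J .
\]
This proves the claim, and hence $\bar w_J(t_J)\ge T^{-C}$. Applying \eqref{eq:average} from time $t_J$, we obtain
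\begin{equation}\label{eq:in}
\bar x_{k+1}^{(J)}\ge\bar x_{t_J}^{(J)}-\eta(k+1-t_J)-C\eta\log T .
\end{equation}
Since $\eta\log T\to0$, \eqref{eq:out} and \eqref{eq:in} prove \eqref{eq:loss} for the limit points. This closes the induction. Lemma~\ref{lem:chain}(a) then gives $\Delta_k\ge\phi$ for small $\tau$.

\emph{Case (b).} No limit is needed. Take $b=0$ and $h(x)=-T^{-1}\sum_ix^{(i)}$, so that $L_1^2=n/T^2$ and $L_2=0$. At the times considered, $|h(x_k)|\le CnT^{-2/3}\le\phi$. Adding a constant to all arguments of $S$ adds that constant to $S$ and leaves $p$ unchanged. We may therefore apply Lemma~\ref{lem:chain} with $y_n=\phi-h$.

We argue by induction on $k$. Every coordinate beyond $J$ has received the constant gradient $-1/T$. Hence
\[
s_{k+1}=\frac{\eta(k+1)}{1+\varepsilon T}=\eta(k+1)-o(1),
\]
uniformly in $k$. The gradients of coordinate $J$ have absolute value at most $1$, and its second moment at time $t_J$ is at least $\beta_2T^{-2}$. By \eqref{eq:average}, the estimate \eqref{eq:in} holds for the actual iterates. Thus \eqref{eq:loss} holds, and $x_{k+1}$ is in position $J$. By Lemma~\ref{lem:chain}, only $J+1$ can become newly active, and in that case $x_{k+1}$ is in position $J+1$. Finally, $f_1(x_k)\ge3\phi-|h(x_k)|\ge2\phi$.
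\end{proof}

\subsection{Linear growth}

The second function produces, in every coordinate but one, the periodic gradient pattern of Reddi et al.~\cite{RKK}. Shifting the pattern in time from one coordinate to the next makes it the gradient sequence of a single smooth convex function.

\begin{lemma}\label{lem:growth}
Let $\bar\eta=\min\{\eta,1\}$. There is $f_2\in\Sd_1$ in dimension at most $C$, with an initial point at $\ell_1$-distance at most $1$ from a minimizer, with the following property. If $0\le\varepsilon\le c\bar\eta/T$, then \eqref{eq:adam} satisfies $\Delta_k\ge c\bar\eta^2(k+1)$ for all $k\le T$.
\end{lemma}

\begin{proof}
Let $n$ be a large integer depending on $\beta_1,\beta_2$, and put $\zeta=1/(2n)$. We work in $\R^{n+1}$ with basis $e_0,\dots,e_n$ and start at the origin. Put $j(0)=0$. For $k\ge1$, let $j(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. We first run Adam with $\varepsilon=0$ on the prescribed gradients
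\begin{equation}\label{eq:prescribed}
g_k=\gamma\Big(e_{j(k)}-\zeta\sum_{i=1}^ne_i\Big).
\end{equation}
The factor $\gamma>0$ does not affect this run, so we omit it from the moments.

\emph{The trajectory.} A coordinate $j\ge1$ has $u_k=-1$ before time $j$. At time $j+qn+r$, with $q\ge0$ and $0\le r<n$, its moments are
\[
m=-\zeta+(1-\beta_1)\sum_{i=0}^q\beta_1^{r+in},\qquad V=\zeta^2+(1-\beta_2)(1-2\zeta)\sum_{i=0}^q\beta_2^{r+in}.
\]
Let $\chi_{qn+r}=1+m/\sqrt V$. Then $0\le\chi_l\le1+\Lambda$, and $\chi_0\ge1$ for large $n$. The map $(m,V)\mapsto m/\sqrt V$ is $Cn^3$-Lipschitz on the set $|m|\le1$, $V\ge\zeta^2$. Therefore
\begin{equation}\label{eq:chi}
\chi_r\le Cn^3\beta_2^r,\qquad|\chi_{qn+r}-\chi_r|\le Cn^3\beta_2^n .
\end{equation}
In particular, $\Gamma=\sum_{r<n}\chi_r$ lies in $[1,C\log n]$. For $i\in\mathbb Z$ set $G(i)=\sum_{0\le l<i}\chi_l-\Gamma i/n$, and define $Y_j(x)=x^{(j)}-\eta\Gamma j/n$. For $j\ge1$,
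\begin{equation}\label{eq:Y}
x_k^{(j)}\le\eta k,\qquad Y_j(x_k)=\eta\big[k(1-\Gamma/n)-G(k-j)\big].
\end{equation}
Coordinate $0$ receives nonnegative gradients, so $Y_0(x_k)\le0$.

We claim that, for large $n$,
\begin{equation}\label{eq:G}
G(i)\ge G(qn)+\frac1{2n}\qquad\text{if }q\ge0\text{ and }0<|i-qn|<n .
\end{equation}
If $i<0$, then $q=0$ and $G(i)\ge1/n$. For $1\le r\le n/(2\Gamma)$ we have $G(r)\ge1-\Gamma r/n\ge1/2$. For $n/(2\Gamma)<r<n$, \eqref{eq:chi} gives
\[
G(r)\ge\Gamma/n-Cn^4\beta_2^{n/(2\Gamma)}\ge\frac3{4n}.
\]
Moreover, $G(0)=G(n)=0$. By \eqref{eq:chi}, the increments of $G$ within any period differ from those within the first period by at most $Cn^4\beta_2^n$ in total. This proves \eqref{eq:G}. It also shows that $|G(qn)|\le qn/8$.

Now define affine pieces
\[
\ell_j(x)=Y_j(x)-\zeta\sum_{i=1}^nx^{(i)},\qquad0\le j\le n .
\]
For $k\ge1$, the number $k-j(k)$ is a nonnegative multiple of $n$. By \eqref{eq:Y}, $Y_{j(k)}(x_k)\ge3\eta k/4$, and hence $\ell_{j(k)}(x_k)\ge\eta k/4$. By \eqref{eq:G}, this piece exceeds all the others by at least $\eta/(2n)$. Both statements also hold at $k=0$.

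\emph{The stabilizer.} A stabilizer changes each $u_k^{(j)}$ with $j\ge1$ by at most $\Lambda\varepsilon/(\gamma\zeta)$, and it preserves $Y_0(x_k)\le0$. If $\varepsilon\le\gamma\zeta/(16n\Lambda T)$, these coordinates change by at most $\eta/(16n)$ up to time $T$. Then $\ell_{j(k)}(x_k)\ge\eta k/8$, and this piece still leads by at least $\eta/(4n)$.

\emph{The function.} Put $\delta=\bar\eta/(4n)$, $\gamma=\delta/(4(n+1))$, and $\ell_{n+1}=-\delta$. Define
\[
f_2(x)=\gamma\max_p\sum_{j=0}^{n+1}\Big(p_j\ell_j(x)+\frac\delta2p_j(1-p_j)\Big),
\]
where $p$ ranges over the simplex. If one piece leads all the others by at least $\delta$, then $f_2$ has the value and the gradient of $\gamma$ times that piece. By induction, Adam on $f_2$ receives exactly the gradients \eqref{eq:prescribed} up to time $T$.

At $x^\star=-2\delta e_0$ the constant piece leads by $\delta$, so $x^\star$ is a minimizer with value $-\gamma\delta$. The linear part of $x\mapsto(\ell_j(x))_j$ has norm at most $2$. Hence $H=(4\gamma/\delta)I$ is admissible, and $\tr H=1$. Finally, $\Delta_k\ge\gamma(\delta+\eta k/8)\ge c\bar\eta^2(k+1)$.
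\end{proof}

\subsection{The exact exponent}

\begin{theorem}[Sharpness for Adam]\label{thm:adamlower}
Let $0<\beta_1\le\beta_2<1$, and let $T$ be sufficiently large in terms of $\beta_1,\beta_2$. Fix any $\eta>0$. In each of the following cases there are $f\in\Sd_L$ in dimension at most $C\log^3T$, a minimizer $x^\star$, and $x_0$ with $\|x_0-x^\star\|_1\le R$, on which \eqref{eq:adam} satisfies the stated bound.
\begin{enumerate}[label=(\alph*)]
\item For $\varepsilon=0$, $\ \min_{k\le T}\Delta_k\ge cLR^2\,T^{-1/(1+2\Lambda)}$.
\item For all $0\le\varepsilon\le LR/T^2$, $\ \min_{k\le T}\Delta_k\ge cLR^2\,T^{-1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale by \eqref{eq:scale}. In case (b), the rescaled stabilizer is at most $CT^{-2}\le T^{-7/4}$. Take $\lambda$ and $\alpha$ as in Lemma~\ref{lem:drift}.

If $\eta>T^{-\alpha/2}$, then Lemma~\ref{lem:growth} applies, and $f_2$ alone gives $\Delta_k\ge cT^{-\alpha}$.

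Otherwise, use $f_1+f_2$ on separate variables. Adam acts on the two groups independently, and both gaps are nonnegative. If $\eta k\le cT^{\lambda\alpha}$, the gap of $f_1$ is at least $cT^{-\alpha}$. Suppose that $\eta k>cT^{\lambda\alpha}$ with $k\le T$. In case (b) this forces $\eta\ge cT^{-2/3}$, so the condition on $\varepsilon$ in Lemma~\ref{lem:growth} holds in both cases. The gap of $f_2$ is then at least
\[
c\eta^2k\ge c(\eta k)^2/T\ge cT^{2\lambda\alpha-1}=cT^{-\alpha}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $\beta_1\le\beta_2$, the unstabilized recursion \eqref{eq:adam} has a dimension-free objective-value rate without any trajectory bound. With the best constant learning rate its exponent is $1/(1+2\Lambda)$, where $\Lambda$ is the largest speed that a coordinate can reach. Under diagonal smoothness, the corrected method Adam-HC raises the exponent to $2/3$, and no method in the class of Definition~\ref{def:class} does better. Within this class, the trajectory bound behind an $O(T^{-2})$ rate, or even an $O(T^{-1})$ rate, cannot be removed by a finer analysis.

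The hard functions depend on the method and on the horizon, and their dimension grows with $T$. The lower bounds concern the iterates and make no claim about their averages. The sharp exponent of Adam remains undetermined here for $\beta_1>\beta_2$, for large stabilizers, and in fixed dimension.

\end{document}
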